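# Multi-scale Attributed Embedding as Matrix Factorization: A Proof by Double Counting

Claude

*Autonomous unpublished manuscript*

***Abstract*—Rozemberczki, Allen and Sarkar showed that their attributed embeddings, MUSAE and AE, implicitly factorize matrices determined by the links and features of a network. We give a short proof that uses no limit theorem for Markov chains. One second moment bound describes what a random walk sees from a given node. Counting each edge from its two ends then determines how often each node is visited. The proof applies to every finite connected undirected graph, including bipartite graphs. We also make explicit the counting convention on which the theorem depends, and derive the correction needed when the corpus is counted tuple by tuple.**

***Index Terms*—Node embedding, matrix factorization, reversible random walks.**

## I. Introduction

Many network embeddings are learned by sampling random walks and passing the observed pairs to *Skip-gram* with negative sampling (SGNS) [2]. The algorithms *AE* and *MUSAE* of Rozemberczki, Allen and Sarkar [1] pair a node with the attributes found a few steps away. Their main theorem identifies the matrix that SGNS is asked to factorize when the walks are long.

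The work in this theorem is to show that pair frequencies along a walk converge. The original proof computes the covariance of two distant observations. It shows that this covariance vanishes by the convergence theorem for Markov chains, and then applies Bernstein's law of large numbers.

We replace these steps by using the symmetry of the corpus. Suppose a walk on an unweighted graph spends a fraction $s_u$ of its time at node $u$. Seen from $u$, an edge $uv$ is used with frequency about $s_u/\deg(u)$. Seen from $v$, it is used with frequency about $s_v/\deg(v)$. The corpus records every step in both orientations, so these two numbers estimate the same count. Hence $s_u/\deg(u)$ is nearly constant across the graph, and the theorem follows.

Our contributions are:

1) A self-contained proof of the factorization theorems for *MUSAE* and *AE* [1, Theorems 1 and 2], from one second moment bound and one double count.
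2) The removal of the aperiodicity assumption that the original proof needs.
3) The limiting matrices under both natural ways of counting the corpus.

Section II reviews earlier proofs and Section III defines the models. Section IV proves the theorems from two lemmas, whose proofs form the Appendix. Section V compares the arguments and concludes.

## II. Related Work

The factorization view of SGNS is due to Levy and Goldberg [3], who found that its unconstrained optimum is a shifted matrix of pointwise mutual information (PMI). Qiu et al. [6] computed the limit of this matrix for *DeepWalk* [4], using covariance decay and Bernstein's law. The proof in [1] adapts theirs to attributes, and these two papers are the closest predecessors of this one.

Later studies of node pair frequencies use other tools. Lin, Sussman and Ishwar [7] obtain almost sure limits, without aperiodicity, by applying renewal theory to a Markov chain of sliding windows. Qiu et al. [8] obtain exponential tail bounds from a matrix Chernoff inequality for such a chain. Kloepfer, Aviles-Rivero and Heydecker [9] let the number of walks grow and use their independence. That argument does not cover the limit in [1], where there may be only one walk.

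The ingredients of our proof are classical. Centering a transition count by the observed number of visits is standard in the statistics of Markov chains [10]. Applying a martingale estimate to both a stationary reversible path and its reversal is the idea of Lyons and Zheng [11], used for finite chains by Naor et al. [12]. Our double count is an empirical form of detailed balance [13, Ch. 3]. What we contribute is their combination into a short proof of the factorization. No result from these works is assumed below.

## III. Attributed Embedding Models

Let $G=(V,E)$ be a finite connected undirected graph with at least one edge. Its adjacency matrix $\mathbf A$ is symmetric and may carry nonnegative weights. Put $\deg(u)=\sum_v\mathbf A_{u,v}$ and $c=\sum_u\deg(u)$. Each node $v$ has a finite feature set $F_v$, and $F=\bigcup_vF_v$.

### A. Sampling

Both algorithms draw $n$ independent walks $w_1,\dots,w_l$. As in the theorems of [1], the walks are first-order: each starts at $u$ with probability $\deg(u)/c$ and steps from $u$ to $v$ with probability $\mathbf A_{u,v}/\deg(u)$.

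Fix a window size $t$ and put $L=l-t$. At scale $r\in\{1,\dots,t\}$, each walk contributes the ordered *pairs*

$$(w_j,w_{j+r})\quad\text{and}\quad(w_{j+r},w_j),\qquad j=1,\dots,L.$$

Each pair $(u,v)$ adds the *tuples* $(u,f)$, $f\in F_v$, to the corpus $\mathcal D_r$. *MUSAE* trains on each $\mathcal D_r$ separately, and *AE* trains on their multiset union.

### B. Training

For a corpus $\mathcal D$, let $\#(w,f)$ be the multiplicity of $(w,f)$ and let $\#(f)=\sum_w\#(w,f)$. We take $|\mathcal D|$ to be the number of pairs that generated the corpus, and $\#(w)$ to be the number of those pairs whose first node is $w$.

This is the normalization used in the analysis of [1]: its Equation (3) divides by the number of walk positions, and its feature probabilities need not sum to one. Section IV-C treats the alternative in which $|\mathcal D|$ and $\#(w)$ count tuples.

Write $x_{w,f}=g_w^\top h_f$ for the inner product of a node embedding and a feature embedding, and let $\sigma(x)=1/(1+e^{-x})$. With $b$ negative samples, the SGNS objective is

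$$\sum_{w,f}\Big[\#(w,f)\log\sigma(x_{w,f})+b\,\frac{\#(w)\#(f)}{|\mathcal D|}\log\sigma(-x_{w,f})\Big].$$

We recall the calculation of [3]. The derivative of $\alpha\log\sigma(x)+\beta\log\sigma(-x)$ is $(\alpha-\beta e^x)/(1+e^x)$. So the unconstrained maximizer is $\log\mathbf R-\log b$, taken entrywise with $\log0=-\infty$, where

$$\mathbf R_{w,f}=\frac{\#(w,f)\,|\mathcal D|}{\#(w)\,\#(f)}.$$

An entry with zero denominator may be given any value.

As in [1], [6], saying that the embeddings *approximately factorize* $\log\mathbf M-\log b$ means that $\mathbf R\to\mathbf M$ entrywise in probability as $l\to\infty$, with $n$ and $t$ fixed. This identifies the target of the optimization. Neither [1] nor this paper bounds the error caused by a small embedding dimension.

## IV. Analysis of the Embeddings as Matrix Factorization

**Notation:** Let $\mathbf D$ be the diagonal matrix of degrees and $\mathbf P=\mathbf D^{-1}\mathbf A$ the transition matrix. Let $\mathbf F_{v,f}=1$ if $f\in F_v$, and $0$ otherwise. Let $\mathbf E$ be diagonal with $\mathbf E_{f,f}=\sum_v\deg(v)\mathbf F_{v,f}>0$.

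Let $\mathbf S^{(r)}_{u,v}$ be the fraction of the $2nL$ pairs at scale $r$ that equal $(u,v)$, and put $s^{(r)}_u=\sum_v\mathbf S^{(r)}_{u,v}$. For every outcome of the walks, $\mathbf S^{(r)}$ is symmetric and $\sum_us^{(r)}_u=1$.

We write $X\simeq Y$ if $X-Y\to0$ in probability. This relation is transitive and is preserved by fixed finite linear combinations.

### A. Multi-scale case (MUSAE)

The first lemma expresses pair frequencies through node frequencies. The second finds the node frequencies by applying the first at both ends of an edge.

**Lemma 1.** *For all nodes $u,v$ and every scale $r$,*

$$\mathbf S^{(r)}_{u,v}\simeq s^{(r)}_u\,(\mathbf P^r)_{u,v}.$$

**Lemma 2.** *For every node $u$ and every scale $r$,*

$$s^{(r)}_u\simeq\deg(u)/c.$$

Both are proved in the Appendix.

**Theorem 1** ([1, Theorem 1])**.** *At each scale $r=1,\dots,t$, the MUSAE embeddings approximately factorize*

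$$\log\big(c\,\mathbf P^r\mathbf F\mathbf E^{-1}\big)-\log b.$$

*Proof.* Write $\mathbf S=\mathbf S^{(r)}$ and $s=s^{(r)}$. Divided by the number of pairs, the counts $\#(w,f)$, $\#(w)$ and $\#(f)$ are $(\mathbf{SF})_{w,f}$, $s_w$ and $(s^\top\mathbf F)_f$, the last by symmetry of $\mathbf S$. The two lemmas give

$$\mathbf R_{w,f}=\frac{(\mathbf{SF})_{w,f}}{s_w\,(s^\top\mathbf F)_f}\ \xrightarrow{p}\ \frac{\frac{\deg(w)}c(\mathbf P^r\mathbf F)_{w,f}}{\frac{\deg(w)}c\cdot\frac{\mathbf E_{f,f}}c}=c\,(\mathbf P^r\mathbf F\mathbf E^{-1})_{w,f}.\tag{1}$$

Passing to the limit is valid because the limiting denominator is positive. □

### B. Pooled case (AE)

**Theorem 2** ([1, Theorem 2])**.** *The AE embeddings approximately factorize*

$$\log\Big(\frac ct\Big(\sum_{r=1}^t\mathbf P^r\Big)\mathbf F\mathbf E^{-1}\Big)-\log b.$$

*Proof.* Every scale contributes $2nL$ pairs, so the pooled frequencies are $\mathbf S=\frac1t\sum_r\mathbf S^{(r)}$ and $s=\frac1t\sum_rs^{(r)}$. Thus (1) holds with $\frac1t\sum_r\mathbf P^r$ in place of $\mathbf P^r$. □

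**Remark 1.** *Taking $\mathbf F=\mathbf I$ gives the matrices for Walklets [5] and DeepWalk [4].*

In this case $\mathbf E=\mathbf D$, as observed in [1].

**Remark 2.** *The limits also hold almost surely, and from any starting nodes.*

The proofs in the Appendix remain valid if $X\simeq Y$ is read as $\mathbb E(X-Y)^2=O(1/L)$. Regard the walks as prefixes of infinite walks. The mean square errors of $\mathbf S^{(r)}_{u,v}$ are summable along $L=k^2$, so convergence is almost sure along the squares. It extends to all $L$ because $L\,\mathbf S^{(r)}_{u,v}$ is nondecreasing in $L$ and $(k+1)^2/k^2\to1$. Every choice of the $n$ starting nodes has positive probability, so we may condition on it.

### C. Counting tuples

The normalization above corresponds to drawing $b$ noise nodes for each pair and using their features as negative examples. Running SGNS directly on the list of tuples, as the pseudocode of [1] does, draws $b$ noise features for each tuple instead. The relevant counts are then

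$$\#(w)=\sum_f\#(w,f),\qquad|\mathcal D|=\sum_{w,f}\#(w,f).\tag{2}$$

The same lemmas settle this case. Put $m_v=|F_v|$ and $\bar m=\frac1c\sum_v\deg(v)m_v$. Let $\mathbf Q=\mathbf P^r$ for *MUSAE* and $\mathbf Q=\frac1t\sum_r\mathbf P^r$ for *AE*. A node with $(\mathbf Qm)_w=0$ occurs in no tuple and can be omitted.

**Theorem 3.** *With the counts (2), for every feature $f$ and every node $w$ with $(\mathbf Qm)_w>0$,*

$$\mathbf R_{w,f}\ \xrightarrow{p}\ \frac{\bar m}{(\mathbf Qm)_w}\;c\,(\mathbf Q\mathbf F\mathbf E^{-1})_{w,f}.$$

*Proof.* Divided by the number of pairs, the counts (2) are $(\mathbf Sm)_w$ and $s^\top m$. They replace $s_w$ and $1$. So the ratio in (1) is multiplied by $s_w\,(s^\top m)/(\mathbf Sm)_w$, which tends in probability to $\bar m/(\mathbf Qm)_w$ by the two lemmas. □

The extra factor is $1$ when all nodes have equally many features. In general it adds a constant to each row of the PMI matrix, and it cannot be dropped. For example, take a triangle in which every node has feature $f$ and node $w$ alone has a second feature. At $r=1$ we have $\bar m=4/3$ and $(\mathbf Pm)_w=1$. Hence $\mathbf R_{w,f}$ tends to $1$ when pairs are counted and to $4/3$ when tuples are counted.

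## V. Discussion and Conclusion

Table I lists what each route to the pair frequencies needs when the number of walks is fixed. Its fourth row is the general martingale method for Markov chains [14, Ch. 17], which can also be applied to this problem.

TABLE I: Ingredients of the proofs.

| Route | Work within the proof | Markov chain or limit theory required |
|---|---|---|
| Covariance decay [1], [6] | Joint law of the walk at four times | Convergence of $\mathbf P^k$; Bernstein's law |
| Renewal [7] | Chain of windows, its irreducibility and stationary law | Positive recurrence; renewal theorems |
| Concentration [8] | Chain of windows and its mixing time | Matrix Chernoff bound |
| Martingale method [14] | Telescoping correction; second moment bound | Solvability of Poisson's equation |
| This paper | Second moment bound; path reversal; double count | None |

Each earlier route needs a global fact about the chain, such as mixing, recurrence or the solvability of a linear system. Our only estimate looks $r$ steps ahead, and our only global step is that a function which agrees across every edge of a connected graph is constant. This is also why periodicity plays no role.

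The saving comes from reversibility. The proof covers the undirected, first-order setting of the theorems in [1] in full. It does not extend as it stands to directed graphs or second-order walks, and it does not give the exponential tails of [8].

## Appendix

**Lemma 1.** *For all nodes $u,v$ and every scale $r$, $\ \mathbf S^{(r)}_{u,v}\simeq s^{(r)}_u(\mathbf P^r)_{u,v}$.*

*Proof.* For one walk, put

$$Z_j=\mathbb 1[w_j=u]\,\big(\mathbb 1[w_{j+r}=v]-(\mathbf P^r)_{u,v}\big),\qquad\bar Z=\frac1L\sum_{j=1}^LZ_j.$$

Given $w_1,\dots,w_j$, the variable $Z_j$ has mean zero, and every $Z_i$ with $i\le j-r$ is determined. So $\mathbb E[Z_iZ_j]=0$ whenever $|i-j|\ge r$. Fewer than $2rL$ index pairs remain, and $|Z_j|\le1$. Hence

$$\mathbb E[\bar Z^2]\le 2r/L,$$

and $\bar Z\simeq0$ by Chebyshev's inequality.

With $k=L+r$, the segment $w_1,\dots,w_k$ equals $v_1,\dots,v_k$ with probability

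$$\frac{\mathbf A_{v_1,v_2}\cdots\mathbf A_{v_{k-1},v_k}}{c\,\deg(v_2)\cdots\deg(v_{k-1})}.$$

This expression is unchanged by reversing the sequence. So $\bar Z\simeq0$ also holds for the reversed segment, whose pairs at distance $r$ are the $(w_{j+r},w_j)$, $j=1,\dots,L$. Finally, $\mathbf S^{(r)}_{u,v}-s^{(r)}_u(\mathbf P^r)_{u,v}$ is exactly the mean of $\bar Z$ over the $n$ segments and their $n$ reversals. □

**Lemma 2.** *For every node $u$ and every scale $r$, $\ s^{(r)}_u\simeq\deg(u)/c$.*

*Proof.* First take $r=1$ and drop the superscript. For an edge $uv$, Lemma 1 and symmetry give

$$\frac{s_u}{\deg(u)}\simeq\frac{\mathbf S_{u,v}}{\mathbf A_{u,v}}=\frac{\mathbf S_{v,u}}{\mathbf A_{v,u}}\simeq\frac{s_v}{\deg(v)}.$$

Since $G$ is connected, $s_u/\deg(u)\simeq s_v/\deg(v)$ for all nodes $u,v$. Multiplying by $\deg(v)$ and summing over $v$ gives $c\,s_u/\deg(u)\simeq1$.

For general $r$, the number $2nL\,s^{(r)}_u$ counts visits to $u$ at times $1,\dots,L$, plus visits at times $r+1,\dots,r+L$. Shifting the second interval back by $r-1$ changes this count by less than $r$ per walk. Hence $|s^{(r)}_u-s^{(1)}_u|\le r/(2L)$. □
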